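\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\Tr{\mathrm{Tr}\,}
\def\tr{\mathrm{tr}\,}
\def\diag{\mathrm{diag}}
\def\E{\mathbb{E}}
\def\T{\mathsf{T}}
\def\eps{\varepsilon}
\title{Polynomial-time sampling of the SK spin glass\\
in arbitrary fields above $T=1.308$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The semi-convexity of the TAP free energy is extended from infinitesimal to
finite displacements for inverse temperatures below an explicit value
$\beta_*=0.7646\ldots$. In this range and for typical Gaussian bonds, the SK
model can be sampled, and its partition function approximated, in polynomial
time. This holds for all local fields simultaneously, includes temperatures at
which the TAP free energy is not convex, and persists under any perturbation of
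the bonds of bounded trace norm. If perturbations of rank two are admitted and
the spiked Wishart hardness conjecture is assumed, the value $\beta_*$ is
optimal.
\end{abstract}

\section{Introduction}
The method of Thouless, Anderson and Palmer (TAP) \cite{tap} replaces the sum
over the configurations of the Sherrington-Kirkpatrick (SK) model \cite{sk} by
an optimization over $N$ local magnetizations. Plefka \cite{p} found that the
TAP free energy is semi-convex, in the sense that only a sub-extensive number of
directions can be unstable. He attributed the failure of the TAP equations to an
inconsistent local susceptibility, and he proposed a relaxational dynamics for
computing solutions in given local fields. A few unstable directions, however,
are enough to create several valleys. This leaves open whether semi-convexity
makes the equilibrium state computable in arbitrary fields.

Let $W$ be a symmetric matrix with independent centered Gaussian entries, of
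variance $1/N$ off the diagonal and $2/N$ on it (the diagonal does not affect
the Gibbs distribution). The bonds are $J=W+L$, where $L$ is symmetric with
trace norm $\|L\|_1\le K$. The SK model is the case $L=0$. With $\beta$ absorbed
into the fields, the partition function and the TAP function $\Phi=-\beta F$ are
\begin{align}
 Z&=\sum_{\sigma\in\{\pm1\}^N}\exp\Big\{\frac\beta2\,\sigma\cdot J\sigma
      +h\cdot\sigma\Big\},\label{Z}\\
 \Phi(m)&=\frac\beta2\,m\cdot Jm+h\cdot m+\sum_iS(m_i^2)
      +\frac{N\beta^2}4(1-q)^2 .\label{Phi}
\end{align}
Here $m\in[-1,1]^N$, $q=|m|^2/N$, $|\cdot|$ is the Euclidean norm, and $S(m_i^2)$
is the entropy of a spin with mean $m_i$. Put
\begin{equation}\label{bstar}
 \kappa(\rho)=-2S'(\rho)=\frac{\mathrm{artanh}\sqrt\rho}{\sqrt\rho},\qquad
 \beta_*=\min_{0\le\rho<1}\frac{\kappa(\rho)}{1+\sqrt{1-(1-\rho)\kappa(\rho)}}
 =0.7646\ldots
\end{equation}
A statement holds \emph{for typical} $W$ if it holds on an event whose
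probability tends to one as $N\to\infty$. Both $L$ and $h$ may be chosen after
$W$. Algorithms work with real numbers and may use elementary functions, scalar
root finding, diagonalization, and Gaussian and uniform random numbers.

\begin{theorem}\label{alg}
Let $0<\beta<\beta_*$ and $K\ge0$. There are a constant $C$ and a randomized
algorithm such that the following holds for typical $W$, all $L$ with
$\|L\|_1\le K$, all $h\in\mathbb R^N$ and all $\nu\in(0,1)$. Given $J$, $h$ and
$\nu$, the algorithm takes at most $(N/\nu)^C$ steps. It returns a number which
lies in $[(1-\nu)Z,(1+\nu)Z]$ with probability at least $3/4$, and a
configuration whose law is within $\nu$ of the Gibbs distribution in total
variation.
\end{theorem}

The proof rests on a static result. A point $\hat m$ is called
\emph{$\lambda$-dominant} if
\begin{equation}\label{dom}
 \Phi(m)\le\Phi(\hat m)+\lambda^{-1}-\lambda|m-\hat m|^2
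 \qquad\text{for all }m\in[-1,1]^N .
\end{equation}

\begin{theorem}\label{static}
Let $0<\beta<\beta_*$, $K\ge0$ and $\lambda>0$. There is a constant $C$ such
that for typical $W$, all $L$ with $\|L\|_1\le K$ and all $h$,
\[
 \text{\rm(a)}\quad|\ln Z-\max\Phi|\le C\sqrt N,\qquad
 \text{\rm(b)}\quad|\langle\sigma\rangle-\hat m|\le C\quad
 \text{for every $\lambda$-dominant }\hat m .
\]
\end{theorem}

The third result is conditional. It assumes the conjecture of Bandeira, Kunisky
and Wein \cite{bkw} on the negatively spiked Wishart model, which is stated in
section~\ref{hard}.

\begin{theorem}\label{lower}
Assume this conjecture and let $\beta>\beta_*$. There is $c>0$ such that no
randomized polynomial-time algorithm does the following: for typical $W$, all $L$
of rank at most two with $\|L\|_1\le9$, and all $h$, it computes $\ln Z$ from
$(J,h)$ to within $cN$ with probability at least $3/4$.
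\end{theorem}

Earlier algorithms for arbitrary fields come from rapid mixing of the Glauber
dynamics. This was proved for $\beta<1/4$ in \cite{ekz}, up to
$\beta\approx0.295$ in \cite{akv}, for $\beta<1/2$ by Wang \cite{wang}, and
slightly beyond $1/2$ by Boban, Li and Oveis Gharan \cite{blo}. In zero field,
sampling and a spectral gap are now known for all $\beta<1$
\cite{lss,dhmr,oai}. The TAP correction was controlled uniformly in $m$, with
error $o(N)$, by Chen, Panchenko and Subag \cite{cps}. Gufler, Schertzer and
Schmidt \cite{gss} showed that convexity is lost before $\beta=1$. It is in fact
absent at $\beta=0.71$, even for $L=0$ (see the end of the next section), so the
theorems reach into the non-convex region.

Several tools are taken over. Bonds are removed by stochastic localization as in
\cite{ekz}. Driving a localization by TAP magnetizations is due to El Alaoui,
Montanari and Sellke \cite{ams}, and correcting it by path weights built from the
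TAP free energy appears in \cite{dlss}. Separating a few outlying directions by a
Gaussian transformation follows Koehler, Lee and Risteski \cite{klr}. In the
present problem these directions depend on $m$. The next section shows that they
can nevertheless be found, and this is the origin of $\beta_*$.

\section{Stability against finite displacements}\label{stab}
Up to section~\ref{hard}, $\beta<\beta_*$ and $K$ are fixed and $\Lambda=K+3$. A
\emph{model} is a triple $(b,B,h)$ with $0\le b\le\beta$, a positive
semi-definite matrix $B$ with $\Tr B\le R$, and arbitrary $h$. Its $Z$ and $\Phi$
are given by (\ref{Z}) and (\ref{Phi}) with $bJ-B$ in place of $\beta J$ and
$b^2$ in place of $\beta^2$. We write $\phi=\max\Phi$, and a bar denotes the
average over the sites. Constants $C,c>0$ may depend on $\beta,K,R,\lambda$, but
not on $N$, $L$ or the model. \emph{The constants $\gamma,k,r,\eps,\delta$ fixed
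below depend on $\beta$ and $K$ only.} Throughout, $N$ is large and $W$ is
typical. Only finitely many typical events are used.

The inverse susceptibility matrix is
\begin{equation}\label{hess}
 \chi^{-1}(m)=-\nabla^2\Phi
 =\diag\frac1{1-m_i^2}+b^2(1-q)-bJ-\frac{2b^2}N\,mm^\T+B .
\end{equation}
The following statement is proved in the appendix. For $u_i=\beta(1-m_i^2)$ it is
the semi-convexity of \cite{p}, made uniform in $m$.

\begin{lemma}\label{semi}
For $0<\eta<1$ there is a constant $K_\eta$ such that, for typical $W$,
$\|J\|\le\Lambda$ and
\[
 \Tr\big(J-\diag(1/u_i)-\overline u-\eta\big)_+\le K_\eta
 \qquad\text{for all }u\in(0,1/\eta]^N .
\]
\end{lemma}

The matrix (\ref{hess}) says nothing about distant valleys. A global bound
results from the concavity of $S$, which also underlies the inequality of Kearns
and Saul \cite{ks}. Indeed $\kappa(\rho)=\sum_n\rho^n/(2n+1)$ is increasing.
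Replacing $S$ by its tangent at $m_i^2$ and using
$(2m\cdot e+|e|^2)^2\le8(m\cdot e)^2+2|e|^4$ in the last term of $\Phi$, one
finds
\begin{gather}
 \Phi(m+e)\le\Phi(m)+\nabla\Phi(m)\cdot e-\tfrac12\,e\cdot\{M_b(m)+B\}e
   +\frac{|e|^4}{2N},\label{secant}\\
 M_b(m)=\diag\,\kappa(m_i^2)+b^2(1-q)-bJ-\frac{4b^2}N\,mm^\T\nonumber
\end{gather}
for $m$ in the open cube and $m+e$ in the closed cube. As
$\kappa(\rho)\le1/(1-\rho)$, also $\chi^{-1}\ge M_b+B$.

\emph{The smaller matrix $M_b$ is still positive apart from a bounded number of
directions.} To see this, note that the fraction in (\ref{bstar}) is the smaller
root $b$ of $\kappa(\rho)+b^2(1-\rho)-2b$. It equals $1$ at $\rho=0$, is less
than $0.765$ at $\rho=0.36$, and diverges for $\rho\to1$. Thus the minimum is
taken at an interior point $\rho_*$. There the non-negative function
$\kappa(\rho)+\beta_*^2(1-\rho)-2\beta_*$ vanishes, so that
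\[
 \kappa'(\rho_*)=\beta_*^2,\qquad
 \omega\equiv\kappa(\rho_*)-\beta_*=\beta_*-\beta_*^2(1-\rho_*).
\]
Four terms of the series give $\kappa'(0.4)>0.59>\beta_*^2$. Hence $\rho_*<0.4$
and $\omega\le1/\{4(1-\rho_*)\}<4/9$. The coefficients
$1-\omega,\frac13,\frac15,\ldots$ of $\kappa-\omega$ are therefore positive and
log-convex. By Kaluza's theorem \cite{kal}, the reciprocal of such a series has no
positive coefficient except the constant one. Thus $1/(\kappa-\omega)$ is concave
and lies below its tangent at $\rho_*$,
\[
 \frac1{\kappa(\rho)-\omega}\le1-\rho+\frac\omega{\beta_*^2}.
\]
For $\rho_1,\ldots,\rho_N\in[0,1)$ put
$a_i=\{\kappa(\rho_i)-\omega\}/\beta_*\ge1/2$. Then
$\beta_*(a_i+\overline{1/a})\le\kappa(\rho_i)+\beta_*^2(1-\overline\rho)$.
Multiplication by $b/\beta_*$, together with $\kappa\ge1$, yields for all
$b\le\beta$
\begin{equation}\label{scalar}
 b\,\big(a_i+\overline{1/a}\big)\le\kappa(\rho_i)+b^2(1-\overline\rho)-4\gamma,
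 \qquad4\gamma\equiv(1-\beta/\beta_*)(1-\beta_*^2).
\end{equation}
With Lemma~\ref{semi} this gives the assertion. Two stronger consequences are
needed. The first bounds the number of unstable directions in a whole macroscopic
ball.

\begin{lemma}\label{count}
There are $k$ and $r\in(0,\gamma)$ with the following property. Let
$m^1,\ldots,m^n$ be points of the open cube with mutual distances at most
$r\sqrt N$, let $b_j\le\beta$, and let $u^j$ be unit vectors with
\begin{equation}\label{viol}
 u^j\cdot M_{b_j}(m^j)u^j+\sum_{l<j}(u^l\cdot u^j)^2<\gamma,\qquad j=1,\ldots,n .
\end{equation}
Then $n<k$.
\end{lemma}

\begin{proof}
Put $k_0=K_\gamma+4$, $k=\lceil(k_0+k_0^2/2)/\gamma\rceil$ and
$r=\gamma/(2k+8)$. It suffices to exclude $n=k$. With
$\rho_i=\min_j(m_i^j)^2$ one has $q(m^j)\le\overline\rho+2kr$. Moreover
$\|m^jm^{j\T}-m^1m^{1\T}\|\le2rN$. Eq.~(\ref{scalar}) then gives
$M_{b_j}(m^j)\ge2\gamma-E$ for all $j$, with the single matrix
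\[
 E=\big(J-\diag\,a-\overline{1/a}-\gamma\big)_++\frac4N\,m^1m^{1\T},
 \qquad\Tr E\le k_0 .
\]
Let $X^2=\sum_{l\ne j}(u^l\cdot u^j)^2$. The Gram matrix of the $u^j$, and hence
$\sum_ju^ju^{j\T}$, has norm at most $1+X$. Summation of (\ref{viol}) gives
$k\gamma+X^2/2<k_0(1+X)$, which contradicts the choice of $k$.
\end{proof}

The second consequence locates all valleys at once. Its proof uses the energy
increment argument known from regularity lemmas \cite{fk}. A vector which is
constant on each class of a partition of the sites is called a \emph{step vector}.

\begin{lemma}\label{part}
Let $\eps>0$. For every model one can compute in polynomial time
\begin{itemize}
\item[\rm(i)] a partition of the sites into at most $n(R,\eps)$ classes, such
that for each $m$ there is a step vector $\tilde m\in[-1,1]^N$ with
\begin{equation}\label{reg}
 \Phi(m)\le\Phi(\tilde m)-\gamma|m-\tilde m|^2+\eps N;
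\end{equation}
\item[\rm(ii)] a point $\hat m$ of the open cube with
$\Phi(\hat m)\ge\phi-\eps N$ and $|\nabla\Phi(\hat m)|\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose successively a large $H$, a small $\eta$ with integer $1/\eta$, and a small
$\zeta$.

Strong fields are treated first. Let $m^\circ$ result from $m$ by setting
$m_i^\circ=\mathrm{sign}\,h_i$ wherever $|h_i|>H$, and let
$d=\sum_i|m_i-m_i^\circ|\ge|m-m^\circ|^2/2$. Since
$S(m_i^2)\le C\sqrt{1-|m_i|}$,
\begin{equation}\label{frozen}
 \Phi(m^\circ)-\Phi(m)\ge Hd-C\sqrt{Nd}\ge2\gamma|m-m^\circ|^2-\eps N/2 .
\end{equation}

The partition $\mathcal P_0$ has the classes $h_i>H$, $h_i<-H$ and $|h_i|\le H$.
Given $\mathcal P_j$, consider the following test vectors:
\begin{itemize}
\item the vector with entries $h_i1_{|h_i|\le H}$;
\item $(bJ-B)1_I$ for each class $I$;
\item for each step vector $u$ with values in $\{\eta,2\eta,\ldots,1/\eta\}$, the
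eigenvectors of $J-\diag(1/u_i)-\overline u$ with eigenvalue above $2\eta$, taken
orthogonal and of length $\sqrt N$.
\end{itemize}
Their number is bounded by Lemma~\ref{semi}, and their lengths are $O(\sqrt N)$.
Discarding very large entries and rounding the others approximates each of them,
within $\ell^1$-distance $\zeta N/|\mathcal P_j|$, by a vector with boundedly many
values. Let $\mathcal P_{j+1}$ be the refinement of $\mathcal P_j$ by the level
sets of these approximations. The construction stops after
$\lceil\zeta^{-2}\rceil$ rounds.

Let $P_j$ be the average over the classes of $\mathcal P_j$. These are increasing
orthogonal projections, so $|(P_{j+1}-P_j)m^\circ|\le\zeta\sqrt N$ for some $j$.
Put $\tilde m=P_jm^\circ$ and $e=m^\circ-\tilde m$, and let $w_i\le1$ be the
average of the $e_l^2$ over the class of $i$ in $\mathcal P_j$. If $x$ is within
$\ell^1$-distance $\zeta N$ of a step vector of $\mathcal P_{j+1}$, then
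$|x\cdot e|\le\zeta\sqrt N|x|+2\zeta N$. This applies to the test vectors and to
$(bJ-B)\tilde m$. As $e$ vanishes where $|h_i|>H$, it follows for small $\zeta$
that
\begin{gather*}
 |\{(bJ-B)\tilde m+h\}\cdot e|\le\eta N,\\
 e\cdot Je\le\sum_ie_i^2/u_i+(\overline u+2\eta)|e|^2+9K_\eta\zeta^2N
\end{gather*}
for each listed $u$. If $\overline w\ge\eta^2$, take for $u_i$ the smallest listed
value not below $(w_i/\overline w)^{1/2}$. Otherwise use $\|J\|\le\Lambda$. In
both cases
\begin{equation}\label{eJe}
 e\cdot Je\le2N\,\overline{\sqrt w}\,\sqrt{\overline w}+C\eta N .
\end{equation}

Now let $\rho_i(t)=\tilde m_i^2+tw_i$. Then $\overline{\rho(1)}=q(m^\circ)$, and
$\sum_iS(m_i^{\circ2})\le\sum_iS(\rho_i(1))$ by concavity. From (\ref{scalar}) and
$2\sqrt{w_i\overline w}\le a_iw_i+\overline w/a_i$ one obtains for $t<1$
\[
 \frac d{dt}\Big\{\overline{S(\rho)}+\frac{b^2}4(1-\overline\rho)^2\Big\}
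 =-\frac12\Big\{\overline{\kappa(\rho)w}+b^2(1-\overline\rho)\overline w\Big\}
 \le-b\,\overline{\sqrt w}\,\sqrt{\overline w}-2\gamma\overline w .
\]
(Sites with $\tilde m_i^2=1$ have $w_i=0$ and enter with $1/a_i=0$.) After
integration over $t$, the first term on the right cancels the leading term of
$\frac b2e\cdot Je$ given by (\ref{eJe}). With $B\ge0$ there remains
$\Phi(m^\circ)\le\Phi(\tilde m)-2\gamma|e|^2+C\eta N$. Together with
(\ref{frozen}) this proves (i).

For (ii), apply (i) with $\eps/2$ and search a fixed fine grid of step vectors
which equal $\mathrm{sign}\,h_i$ where $|h_i|>H$. This gives a point with
$\Phi\ge\phi-\eps N$. The function $\Phi_1=\Phi-\sum_iS(m_i^2)$ has an
$\ell$-Lipschitz gradient with $\ell\le C$. Replace $m$ repeatedly by the
maximizer $m'$ of the separable concave function
$\nabla\Phi_1(m)\cdot m'-\ell|m'-m|^2+\sum_iS(m_i'^2)$. Each step raises $\Phi$ by
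at least $\ell|m'-m|^2/2$, and $|\nabla\Phi(m')|\le3\ell|m'-m|$. Thus $O(N)$ steps
suffice.
\end{proof}

From now on $\eps$ and $\delta$ are fixed such that
\begin{equation}\label{const}
 (9/\gamma+16)\,\eps=r^2/16,\qquad15k\Lambda\sqrt\delta\le\eps,\qquad
 \beta/\delta\in\mathbb N .
\end{equation}
Let the rows of $U_1$ be an orthonormal basis of the step vectors of
Lemma~\ref{part}(i). For any $y^1$,
\begin{equation}\label{ball}
 \Phi(m)-\tfrac12|y^1-U_1m|^2\ge\phi-8\eps N\quad\text{implies}\quad
 |m-U_1^\T y^1|\le r\sqrt N/4 .
\end{equation}
Indeed $|y^1-U_1m|^2\le16\eps N$, and by (\ref{reg}) the squared distance of $m$
from the step vectors is at most $9\eps N/\gamma$.

Unstable directions do occur below $\beta_*$. Let $L=B=0$ and $b=\beta$. Let $u$
be the top eigenvector of $W$ with $|u|^2=N$, and choose
$1-m_i^2=\min(1,|u_i|/\beta)$. The vector $u$ is uniform on the sphere, so with a
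standard Gaussian $g$
\[
 N^{-1}u\cdot\chi^{-1}u\le(1-\beta)^2-\E(\beta-|g|)_+^2+o(1).
\]
The expectation is at least $\sqrt{2/\pi}\,(\beta^3/3-\beta^5/60)$, and the right
side is negative for $0.71\le\beta\le1$.

\section{Exactness of the TAP equations}\label{exact}
According to \cite{p}, the quantity which signals a failure of the TAP equations
is the difference between $\Tr\chi$ and its exact value $N(1-q)$. With
$A=J+\Lambda\ge0$, the version needed here is
\begin{equation}\label{theta}
 \Theta(m)=\Tr A\chi(m)-N\{\Lambda(1-q)+b(1-q)^2\}.
\end{equation}
It is estimated in the appendix.

\begin{lemma}\label{incons}
For every model and every $m$ with $\chi^{-1}(m)\ge\gamma/2$, one has
$|\Theta|\le C\sqrt N$ and $|\chi\nabla\Theta|\le C$.
\end{lemma}

This bound is useful only within a single stable valley, so the valleys are first
separated. To \emph{probe} a model with an $n\times N$ matrix $U$ means to
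condition on $y=U\sigma+g$, where $g$ is standard Gaussian. The result is the
model $(b,B+U^\T U,h+U^\T y)$. Its TAP function and the density of $y$ are
\begin{equation}\label{probe}
 \Phi_y(m)=\Phi(m)-\tfrac12|y-Um|^2+\tfrac12|y|^2,\qquad
 p(y)=(2\pi)^{-n/2}e^{-|y|^2/2}Z_y/Z .
\end{equation}
Put $\Psi(y)=\max_m\{\Phi(m)-\frac12|y-Um|^2\}$. A model is called \emph{regular}
if there is a ball such that $\chi^{-1}\ge\gamma$ on the part of the open cube
inside it, and $\Phi\le\phi-3\eps N$ outside it.

\begin{lemma}\label{split}
Every model has a matrix $U$, consisting of at most $C$ unit rows, such that the
probed model is regular whenever $\Psi(y)\ge\phi-\eps N$.
\end{lemma}

\begin{proof}
Take an $r\sqrt N/4$-net of the step vectors of length at most $2\sqrt N$. It has
at most $C$ points. In the ball of radius $r\sqrt N/2$ about each net point,
choose a sequence satisfying (\ref{viol}) with $b_j=b$ which cannot be extended.
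By Lemma~\ref{count} it has fewer than $k$ terms, and
$M_b+\sum_ju^ju^{j\T}\ge\gamma$ holds on this ball. Let $U$ consist of $U_1$ and
all these $u^j$, and let $y^1$ be the part of $y$ belonging to $U_1$. If
$\Psi(y)\ge\phi-\eps N$, then by (\ref{ball}) all $m$ with
$\Phi_y(m)\ge\max\Phi_y-3\eps N$ lie within $r\sqrt N/4$ of $U_1^\T y^1$. Hence
they lie in one of the balls.
\end{proof}

One more identity is used repeatedly. Let $\pi_m$ be the product distribution with
mean $m$, and let $\tau=\sigma-m$. The Boltzmann weight of $\sigma$ equals
\begin{equation}\label{prod}
 \pi_m(\sigma)\exp\Big\{\Phi(m)-\frac{Nb^2}4(1-q)^2
 +\big[\nabla\Phi(m)+b^2(1-q)m\big]\cdot\tau+\frac12\tau\cdot(bJ-B)\tau\Big\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{static}]
We prove (a) and (b) for all models with $b\le j\delta$, for every $R$ and
$\lambda$, by induction on $j$. Write $D=\ln Z-\phi$.

For $b=0$ use (\ref{prod}) at the maximizer $m$ of $\Phi$. Jensen's inequality
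gives $-R/2\le D\le0$, and the Gibbs distribution is at most $e^{R/2}\pi_m$. Hence
$|u\cdot\langle\tau\rangle|\le e^{R/2}$ for every unit vector $u$. A
$\lambda$-dominant point is within $1/\lambda$ of $m$, which settles $j=0$. Now let
$j\delta<b\le(j+1)\delta$. Lowering $b$ to $j\delta$ changes $\ln Z$ and $\phi$ by
at most $\Lambda\delta N$ each. Thus for all models
\begin{equation}\label{crude}
 |D|\le C\sqrt N+\eps N .
\end{equation}

\emph{Regular models.} Keep $B$ fixed, and let $(b',h')$ range over
$j\delta\le b'\le b$ and $|h'-h|\le7\Lambda\sqrt{\delta N}$. By (\ref{const}),
$\Phi$ changes by at most $\eps N$, and $\chi^{-1}$ by at most
$(\Lambda+6)\delta\le\gamma/2$. In this region the maximizer $\hat m$ is therefore
unique and $\eps/4$-dominant, with $\chi^{-1}(\hat m)\ge\gamma/2$. It lies in the
open cube and is smooth in $(b',h')$, and $\nabla_h\phi=\hat m$,
$\nabla_h^2\phi=\chi$. Differentiation with respect to $b$ gives
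\begin{align*}
 2\,\partial_b\ln Z&=\Tr A\nabla_h^2\ln Z
    +\langle\sigma\rangle\cdot A\langle\sigma\rangle-\Lambda N,\\
 2\,\partial_b\phi&=\Tr A\nabla_h^2\phi+\hat m\cdot A\hat m-\Lambda N-\Theta(\hat m).
\end{align*}
\emph{The exact and the TAP free energy obey the same equation, except for the
inconsistency $\Theta$.} Put $e=\nabla_hD=\langle\sigma\rangle-\hat m$ and
$\mathcal G=-\partial_b+\frac12\Tr A\nabla_h^2+A\langle\sigma\rangle\cdot\nabla_h$.
Subtraction, followed by differentiation in $h$, yields
\begin{equation}\label{gen}
 \mathcal GD=\tfrac12\,e\cdot Ae-\tfrac12\Theta,\qquad
 \mathcal Ge=-\chi Ae-\tfrac12\chi\nabla\Theta .
\end{equation}
The operator $\mathcal G$ generates the process $(b-t,h_t)$ with
$dh_t=A\langle\sigma\rangle\,dt+A^{1/2}d\mathcal W_t$, where $\mathcal W$ is a
Brownian motion. Start it at $h$ and run it until $t_1=b-j\delta$, or until the
exit time $\vartheta$ from the region if this comes first. The drift is at most
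$2\Lambda\sqrt N$, so $\vartheta\le t_1$ has probability at most $e^{-cN}$. If
$\vartheta>t_1$, the induction hypothesis gives $|e|\le C$ and $|D|\le C\sqrt N$ at
time $t_1$. Moreover $|e|\le2\sqrt N$ always. By It\^o's formula and
Lemma~\ref{incons}, $E(t)=\E[|e_t|;\,t<\vartheta]$ satisfies
\[
 E(t)\le C+C\int_t^{t_1}E(s)\,ds .
\]
Gronwall's inequality gives $E\le C$. As $|\mathcal GD|\le C\sqrt N(1+|e|)$, and
(\ref{crude}) applies at the exit time, the result for regular models is
\begin{equation}\label{regest}
 |\nabla_hD|=|\langle\sigma\rangle-\hat m|\le C,\qquad|D|\le C\sqrt N .
\end{equation}

\emph{Statement} (a). Probe an arbitrary model as in Lemma~\ref{split}. By
(\ref{probe})
\begin{equation}\label{laplace}
 Z\,p(y)=(2\pi)^{-n/2}\exp\{\Psi(y)+D_y\}.
\end{equation}
The exponent never exceeds $\phi+C\sqrt N$. This follows from (\ref{regest}) if
$\Psi(y)\ge\phi-\eps N$, and from (\ref{crude}) otherwise. At least half of the
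mass of $p$ lies in $|y|\le C\sqrt N$, so integration gives $D\le C\sqrt N$. For
the lower bound, integrate over the unit ball about $Um$, where $m$ maximizes
$\Phi$. There $\Psi\ge\phi-\frac12$ and (\ref{regest}) applies.

\emph{Statement} (b). Let $\hat m$ be $\lambda$-dominant and $\hat y=U\hat m$. Then
\[
 -\tfrac12|y-\hat y|^2\le\Psi(y)-\Phi(\hat m)\le\lambda^{-1}-c|y-\hat y|^2 .
\]
On the ball $|y-\hat y|^2\le\eps N$ the probed model is thus regular, and
$|D_y-D_{\hat y}|\le C|y-\hat y|$ by (\ref{regest}). Outside this ball
$|D_y-D_{\hat y}|\le C\sqrt N$ by (a). Eq.~(\ref{laplace}) now shows that the
outside has probability at most $e^{-cN}$ and that $\E|y-\hat y|\le C$. A
maximizer $m_y$ of $\Phi_y$ has $\Phi(m_y)\ge\Psi(y)$, so (\ref{dom}) gives
$\lambda|m_y-\hat m|^2\le\lambda^{-1}+\frac12|y-\hat y|^2$. Therefore
\[
 |\langle\sigma\rangle-\hat m|\le\E|\langle\sigma\rangle_y-m_y|+\E|m_y-\hat m|\le C .
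\]
Each induction step calls on the previous one with a larger $R$. This is harmless,
because the number $\beta/\delta$ of steps does not depend on $R$.
\end{proof}

\section{The algorithm}
An error of order $\sqrt N$ in $\ln Z$ is too large to fix the relative weights of
the valleys. The algorithm therefore guesses a valley and corrects the guess by an
exact weight. A \emph{run} starts from the model $(\beta,0,h)$ and consists of
three kinds of moves. In each, $\hat m$ is the point of Lemma~\ref{part}(ii) for
the current model.
\begin{itemize}
\item A \emph{probe} along a unit vector $u$ draws $y$ uniformly from
$[-2\sqrt N,2\sqrt N]$ and passes to $(b,B+uu^\T,h+yu)$.
\item A \emph{heating step} uses $\Delta=\delta/N^2$ and $U=(\Delta A)^{1/2}$. It
draws $y=U\hat m+g$ with standard Gaussian $g$ and passes to $(b-\Delta,B,h+Uy)$.
\item The \emph{last move}, made at $b=0$, draws $\sigma$ from $\pi_{\hat m}$.
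\end{itemize}
Before the last move there are $\beta/\delta$ periods. Let $\Phi_0$ and
$\hat m^0$ belong to the model at the beginning of a period. First the rows of its
matrix $U_1$ are probed. Then the following is repeated until $N^2$ heating steps
have been made. Let $\mathbf y$ collect the probe values of the period so far, and
let $\xi$ be the total field added by its heating steps. The run is aborted unless
\begin{equation}\label{test}
 |\xi|\le7\Lambda\sqrt{\delta N}\qquad\text{and}\qquad
 \Phi(\hat m)-\tfrac12|\mathbf y|^2\ge\Phi_0(\hat m^0)-5\eps N .
\end{equation}
If $M_b(\hat m)+B$ has an eigenvalue below $\gamma$, a corresponding eigenvector is
probed. Otherwise a heating step is made.

\begin{proof}[Proof of Theorem~\ref{alg}]
\emph{Consequences of the test.} Let the rows of $\mathbf U$ be the vectors probed
so far in the period. Under (\ref{test}), the function
$\Phi-\frac12|\mathbf y|^2$ differs by at most $\eps N$ from
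$\Phi_0(m)-\frac12|\mathbf y-\mathbf Um|^2$. Every $m$ with
$\Phi(m)\ge\Phi(\hat m)-\eps N$ thus satisfies the hypothesis of (\ref{ball}) for
$\Phi_0$. It lies in a ball of radius $r\sqrt N/4$ which is the same throughout the
period.

By Lemma~\ref{count}, fewer than $k$ eigenvectors are therefore probed in a period.
Induction over the periods shows that \emph{the total number of probes, and hence
$\Tr B$, is bounded by a constant $n_0$.} In particular a run takes polynomial
time.

Furthermore $\hat m$ is $\eps/4$-dominant at every heating step. If
$\Phi(\hat m+e)\ge\Phi(\hat m)-\eps N$, then $|e|\le r\sqrt N/2$, and
(\ref{secant}) gives $\Phi(\hat m+e)-\Phi(\hat m)\le|e|-\gamma|e|^2/4$. For all
other $e$ it suffices that $|e|^2\le4N$.

\emph{The weight.} Let $\mathbb P$ be the law of a run. Define a law $\mathbb Q$
by drawing a hidden $\sigma$ from the Gibbs distribution and following the same
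rules, but with $y=u\cdot\sigma+g$ in a probe, $y=U\sigma+g$ in a heating step, and
$\sigma$ itself in the last move. A probe with $|y|>2\sqrt N$ counts as an abort.
Under $\mathbb Q$, the conditional law of $\sigma$ given the past is the Gibbs
distribution of the current model. Relative to the standard Gaussian, $y$ has
density $Z_{\rm new}/Z_{\rm old}$ in a probe and
$e^{-\Delta\Lambda N/2}Z_{\rm new}/Z_{\rm old}$ in a heating step. In the product
over all moves the intermediate partition functions cancel. On completed runs
therefore
\[
 d\mathbb Q/d\mathbb P=\mathsf w/Z,
\]
where $Z$ is the original partition function and $\mathsf w$ is a product of known
densities and of the final Boltzmann weight. Put $\mathsf w=0$ on aborted runs.
Then $\E_{\mathbb P}\mathsf w=Z\,\mathbb Q(\text{no abort})$.

\emph{Aborts are rare under $\mathbb Q$.} After heating by $t\le\delta$ within a
period, $\xi$ is $tA\sigma$ plus a centered Gaussian vector of covariance $tA$. So
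the first condition of (\ref{test}) fails with probability at most $e^{-cN}$. By
(\ref{probe}), apart from an event of probability $e^{-cN}$, every probe has
$|y|\le2\sqrt N$ and
\[
 \ln Z_{\rm new}-y^2/2\ge\ln Z_{\rm old}-\eps N/n_0 .
\]
Up to the first abort, the heating steps of a period form at most $k$ consecutive
blocks. Each block changes $\ln Z$ by at most $15\Lambda\sqrt\delta N\le\eps N/k$.
Hence $\ln Z-\frac12|\mathbf y|^2$ falls by at most $2\eps N$ within the period.
Theorem~\ref{static}(a), as proved for all models, and Lemma~\ref{part}(ii) now
imply the second condition of (\ref{test}). Thus
$\mathbb Q(\text{abort})\le e^{-cN}$.

\emph{The second moment.} We bound the conditional second moment of the density
ratio of each move. For a probe it is at most $4\sqrt N\sup p\le2\sqrt N$. For a
heating step a Gaussian integration gives, with two replicas,
\[
 \big\langle e^{\Delta(\sigma-\hat m)\cdot A(\sigma'-\hat m)}\big\rangle
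 \le1+2\Lambda\Delta|\langle\sigma\rangle-\hat m|^2+(8\Lambda\Delta N)^2
 \le1+C\Delta ,
\]
where Theorem~\ref{static}(b) was used. For the last move, (\ref{prod}) with
$|\nabla\Phi(\hat m)|\le1$ and the inequalities of Jensen and Hoeffding give the
bound $e^{n_0+2}$. There are $\beta/\Delta$ heating steps, so
$\E_{\mathbb P}\mathsf w^2\le CN^{n_0/2}Z^2$.

Now make $C'N^{n_0/2}\nu^{-2}$ independent runs, with $C'$ large. For every set
$\mathcal A$ of configurations, the empirical mean of
$\mathsf w1_{\sigma\in\mathcal A}/Z$ differs in $L^2$ from the Gibbs probability of
$\mathcal A$ by at most $\nu/10+e^{-cN}$. If $\nu\ge10e^{-cN}$, the mean of the
weights is thus the required estimate of $Z$. The required sample is obtained by
selecting one run with probability proportional to its weight (any configuration is
returned if all weights vanish). If $\nu<10e^{-cN}$, direct summation takes time
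polynomial in $N/\nu$.
\end{proof}

\section{The breakdown beyond $\beta_*$}\label{hard}
The bound $m\cdot Wm\le(2+o(1))|m|^2$, inserted into (\ref{Phi}) at constant
$m_i^2$, leads to the function
\[
 f(q)=\beta q+S(q)+\beta^2(1-q)^2/4,\qquad
 2f'(q)=2\beta-\kappa(q)-\beta^2(1-q).
\]
By (\ref{bstar}), $\beta_*$ is the value at which $f$ ceases to be decreasing.
Beyond it, a better valley can be hidden at the edge of the spectrum. The method of
hiding is that of \cite{bkw}. The following special case of their conjecture is
assumed. It is supported there by a lower bound for low-degree polynomial tests.

\medskip\noindent\textbf{Conjecture.} \textit{Fix $\alpha,\theta\in(0,1)$ and a
two-point distribution with mean zero and variance one. Let $x\in\mathbb R^N$ be a
hidden vector with independent entries of this distribution. No randomized
polynomial-time test distinguishes, with error probability $o(1)$,
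$\lfloor(1-\alpha)N\rfloor$ independent standard Gaussian vectors from the same
number of independent centered Gaussian vectors with covariance
$\Sigma=1-\theta xx^\T/N$.} (One puts $\Sigma=1$ in the exponentially rare case
that this matrix is not positive definite.)

\begin{proof}[Proof of Theorem~\ref{lower}]
First let $\beta_*<\beta\le1$. Then $f'(\rho_*)>0$, so there are
$0<q_0<q_1<1/2$ with $f(q_1)>f(q_0)$. Put $m^0_i=\sqrt{q_0}$, let
$m_i=\pm\sqrt{q_1}$ be independent with mean $\sqrt{q_0}$, and take
$x=(m-m^0)/\sqrt{q_1-q_0}$.

Let $\mathcal V$ be the orthogonal complement of the given vectors. Draw
independently the spectrum of a copy of $W$. Define $J$ by assigning the
$\dim\mathcal V$ largest eigenvalues to a uniform orthonormal basis of
$\mathcal V$, and the others to a uniform orthonormal basis of $\mathcal V^\perp$.
Define $h$ by $\nabla\Phi(m^0)=0$. We show that $\ln Z-\Phi(m^0)$ separates the two
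cases.

\emph{Standard vectors.} Here $J$ has the law of $W$. Use (\ref{prod}) at $m^0$,
where $|\tau|^2=N(1-q_0)-2m^0\cdot\tau$. The average over $J$ and Hoeffding's lemma
give
\[
 \E\,Ze^{-\Phi(m^0)}=\sum_\sigma\pi_{m^0}(\sigma)\,e^{\beta^2(m^0\cdot\tau)^2/N}
 \le(1-2\beta^2q_0)^{-1/2}.
\]
Hence $\ln Z\le\Phi(m^0)+o(N)$ with probability tending to one.

\emph{Covariance $\Sigma$.} Write the vectors as $\Sigma^{1/2}g_l$, and let
$\mathcal V_0$ be the orthogonal complement of the $g_l$. Then
$\mathcal V=\Sigma^{-1/2}\mathcal V_0$, and the two spaces share the hyperplane
$\mathcal V_0\cap x^\perp$. A reflection $O=1-2nn^\T$ therefore maps $\mathcal V_0$
to $\mathcal V$. Thus $J=OWO$, where $W$ is built from $\mathcal V_0$, has the
Gaussian law, and is independent of $x$. With $w=Wn-(n\cdot Wn)n$,
\[
 L=J-W=-2(nw^\T+wn^\T),\qquad\|L\|_1=4|w|\le9
\]
for typical $W$. The squared cosine between $x$ and $\mathcal V_0$ tends to
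$\alpha$. Applying $\Sigma^{-1/2}$ to the projection of $x$ on $\mathcal V_0$ shows
that the squared cosine between $x$ and $\mathcal V$ is at least
$\alpha/(\alpha+1-\theta)-o(1)$. Given $\eta>0$, choose $\alpha$ small and then
$\theta$ close to one. The semicircle law yields $x\cdot Jx\ge(2-\eta)N$ with
probability tending to one. The vector $\beta Jm^0+h$ has equal entries of order
one, and $\sum_ix_i=o(N)$. For small $\eta$ and some $c>0$ it follows that
\begin{equation}\label{gain}
 \Phi(m)-\Phi(m^0)\ge N\{f(q_1)-f(q_0)-\eta\}\ge4cN .
\end{equation}

It remains to show $\ln Z\ge\Phi(m)-o(N)$. Theorem~\ref{static} is not available,
and a second moment in the manner of \cite{alr} is used instead. With
$\tau=\sigma-m$ put
\[
 Y=\sum_{\sigma:\,|m\cdot\tau|\le2\sqrt N}\pi_m(\sigma)
   \exp\Big\{\frac\beta2\tau\cdot W\tau-\frac{\beta^2|\tau|^4}{4N}\Big\},
\]
and let $\langle\cdot\rangle'$ be the corresponding normalized average. Then
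$\E Y\ge3/4$. The product of two of the exponentials has mean
$\exp\{\beta^2(\tau\cdot\tau')^2/2N\}$. Given $\tau$, the variable $\tau\cdot\tau'$
is sub-Gaussian under $\pi_m$ with variance parameter
$|\tau|^2=N(1-q_1)+O(\sqrt N)$. Hence for small $c'>0$
\[
 \E\,Y^2\big\langle e^{c'(\tau\cdot\tau')^2/N}\big\rangle'\le C .
\]
By the Paley-Zygmund inequality, $Y\ge1/2$ with probability bounded below. As
$\ln Y$ is a $C\sqrt N$-Lipschitz function of standard Gaussians,
$\ln Y\ge-N^{2/3}$ with probability tending to one. The inequalities of Markov and
Jensen then give
$\|\langle\tau\tau^\T\rangle'\|^2\le\langle(\tau\cdot\tau')^2\rangle'=O(N^{5/3})$.
Consequently the linear term in (\ref{prod}), whose coefficient vector has length
$O(\sqrt N)$, and the term $\tau\cdot L\tau$ both have average $o(N)$. Jensen's
inequality yields $\ln Z\ge\Phi(m)+\ln Y-o(N)$, as required.

By (\ref{gain}), an estimate of $\ln Z$ within $cN$, amplified by taking medians,
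would contradict the conjecture.

Finally let $\beta>1$. Embed the instance for $\beta=1$, multiplied by
$\sqrt{N/N'}$, as a principal block of a matrix of size $N'=\lceil\beta^2N\rceil$
whose other entries are fresh Gaussians. Freeze the new spins by fields $N^2$, and
subtract from $h$ the fields which they exert on the old spins. This changes
$\ln Z$ by a known amount plus $O(1)$, and it increases neither the rank nor the
trace norm of $L$.
\end{proof}

\section{Conclusions}
For $\beta<\beta_*$, semi-convexity and the consistency of the local susceptibility
together determine the SK model in every field. The first confines all relevant
valleys near a computable space of bounded dimension. The second makes the TAP
magnetizations within a valley accurate to order one in Euclidean norm. Convexity
itself is not needed for sampling in polynomial time.

Terms of bounded rank do not change the eigenvalue density of the inverse
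susceptibility matrix. Subject to the conjecture of section~\ref{hard}, they
nevertheless make the free energy intractable as soon as $\beta>\beta_*$. Whether
$\beta_*$ is also optimal for $L=0$ is not decided here. The exponent in
Theorem~\ref{alg} comes from an iterated partition and is very large, so no
practical efficiency is claimed.

\section{Appendix}
Two estimates for the random matrix $W$ remain to be proved. The Sudakov-Fernique
inequality, Gaussian concentration and Dudley's inequality are used in their
standard forms \cite{v}.

\begin{proof}[Proof of Lemma~\ref{semi}]
One has $\|W\|\le3$ with probability $1-e^{-cN}$. Fix $u$. On the unit sphere the
increments of $x\cdot Wx$ are dominated in variance by those of
$2g\cdot x/\sqrt N$. Hence
\begin{equation}\label{sf}
 \E\lambda_{\max}\big(W-\diag(1/u_i)\big)
 \le\E\max_x\Big\{\frac{2g\cdot x}{\sqrt N}-\sum_i\frac{x_i^2}{u_i}\Big\}
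 \le\overline u .
\end{equation}
The sum of the $n$ largest eigenvalues is a $\sqrt{2n/N}$-Lipschitz function of
standard Gaussians. Thus the $n$-th eigenvalue exceeds $\overline u+\eta/2$ with
probability at most $e^{-nN\eta^2/16}$. For large $n=n(\eta)$, a union bound
excludes this for all of the at most $(2/\eta^2+1)^N$ vectors obtained by rounding
the $u_i$ up to multiples of $\eta/2$. Rounding up increases the matrix and raises
$\overline u$ by at most $\eta/2$. So for every $u$ fewer than $n$ eigenvalues
exceed $\overline u+\eta$, and none exceeds $3$. Adding $L$ raises the trace of the
positive part by at most $K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{incons}]
\emph{Removal of the terms of bounded trace norm.} Put $v_i=z_i^2=1-m_i^2$ and
$V=\diag\,v$. Then $V^{1/2}\chi^{-1}V^{1/2}=X+Y$ with
\[
 X=1+V^{1/2}(b^2\overline v-bW)V^{1/2},\qquad
 Y=V^{1/2}(B-bL-2b^2mm^\T/N)V^{1/2}.
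\]
From $\chi^{-1}\ge\gamma/2$ and $\chi^{-1}\ge V^{-1}-C$ follows
$\chi^{-1}\ge cV^{-1}$, so the spectrum of $X+Y$ lies in an interval $[c,C]$. Let
$\psi$ be smooth with compact support, and equal to $1/x$ near this interval and
near $[(1-\beta)^2/2,5]$. Then $\chi=V^{1/2}\psi(X+Y)V^{1/2}$. For all
$z\in[0,1]^N$ define
\[
 \Theta_0(z,b)=\Tr(W+\Lambda)V^{1/2}\psi(X)V^{1/2}
   -N(\Lambda\overline v+b\overline v^{\,2}).
\]
By the Fourier representation of $\psi$ and Duhamel's formula, a derivative of
$\psi(X)$ in directions $E_1,\ldots,E_j$ is an integral, of bounded total mass, over
products of the $E_l$ and unitary matrices. The trace of such a product, with
further bounded factors, is controlled by the trace norm of one factor or by the
Frobenius norms of two factors, the others being taken in operator norm.

Use the variables $s_i=\mathrm{artanh}\,m_i$, of which $m_i$ and $z_i$ are
1-Lipschitz functions. The matrices $L$ and $Y$, and the derivative of $Y$ along a
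unit vector, have bounded trace norm. Hence $\Theta-\Theta_0$ and its gradient in
$s$ are bounded. Moreover $\chi\nabla\Theta=\chi V^{-1}\nabla_s\Theta$, where
$\chi V^{-1}=1-\chi(\chi^{-1}-V^{-1})$ is bounded. Since $\Theta_0(0,b)=0$, it
suffices to prove for typical $W$
\begin{equation}\label{goal}
 \sup_{z,b}|\nabla_z\Theta_0|\le C .
\end{equation}

\emph{Fixed $z$ and $b$.} By continuity all $z_i$ may be taken positive. By
(\ref{sf}) with $u=v$, the event $\Omega$ that $\|W\|\le3$ and
$W\le V^{-1}+\overline v+(1-\beta)^2/2$ has probability $1-e^{-cN}$. On $\Omega$
one has $X\ge(1-\beta)^2/2$, and
\[
 G\equiv V^{1/2}\psi(X)V^{1/2}=(V^{-1}+b^2\overline v-bW)^{-1}
\]
is positive and bounded. So is the inverse $G^{(i)}$ of the minor without site
$i$, which is extended by zeros. Let $g_i$ be the $i$-th column of $W$ without its
diagonal entry, let $\mathbf e_i$ be the $i$-th unit vector, and put
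$\xi_i=\mathbf e_i+bG^{(i)}g_i$. Block inversion gives
\[
 G=G^{(i)}+G_{ii}\xi_i\xi_i^\T,\qquad G\mathbf e_i=G_{ii}\xi_i,\qquad
 G_{ii}^{-1}=v_i^{-1}+b^2\overline v-bW_{ii}-b^2g_i\cdot G^{(i)}g_i .
\]
Write $\tr=N^{-1}\Tr$, and let $\approx$ denote equality up to an error whose mean
square on $\Omega$ is $O(1/N)$. For a bounded matrix $Q$ independent of $g_i$ one
has $g_i\cdot Qg_i\approx\tr Q$. This is applied on the larger event that the minor
of $W$ and $G^{(i)}$ are bounded, which is independent of $g_i$. The result is
\begin{gather}
 G_{ii}^{-1}-v_i^{-1}\approx b^2(\overline v-\tr G),\qquad
 |\xi_i|^2\approx1+b^2\tr G^2,\label{cav}\\
 \xi_i\cdot W\xi_i\approx2b\,\tr G+b^2\tr GWG .\nonumber
\end{gather}
Multiplying the two relations (\ref{cav}) by $v_iG_{ii}$ and by $G_{ii}^2$,
respectively, and averaging over $i$ leads to
\[
 \tr G-\overline v\approx b^2\,\overline{v_iG_{ii}}\,(\tr G-\overline v),\qquad
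 \tr G^2\approx\overline{G_{ii}^2}\,(1+b^2\tr G^2).
\]
The first is Pastur's equation, and the second selects its branch (compare
\cite{p}). Indeed it implies $b^2\overline{G_{ii}^2}\le1$, and hence
$b^2\overline{v_iG_{ii}}\le\beta<1$, up to errors of the same kind. Thus
$\tr G\approx\overline v$, and the bounded quantities $G_{ii}/v_i$ satisfy
$G_{ii}/v_i\approx1$. It follows that
\[
 \frac{\partial}{\partial v_i}\Tr(W+\Lambda)G
 =\frac{G_{ii}^2}{v_i^2}\,\xi_i\cdot(W+\Lambda)\xi_i-b^2\tr G(W+\Lambda)G
 \approx\Lambda+2b\overline v .
\]
This cancels the derivative of the second term of $\Theta_0$. Summation over $i$
gives $\E[|\nabla_z\Theta_0|^2;\Omega]\le C$, uniformly in $z$ and $b$.

\emph{Uniformity.} Replace $W$ in $\Theta_0$ by its nearest point, in Frobenius
norm, in the convex set $\{\|W\|\le3\}$. This map is 1-Lipschitz and leaves typical
$W$ unchanged. Now $|\nabla_z\Theta_0|\le C\sqrt N$ always, so
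$\E|\nabla_z\Theta_0|\le C$. Consider $\Xi(z,b,u)=u\cdot\nabla_z\Theta_0$ for
$|u|\le1$. The derivatives of $V^{1/2}$ and $X$ along $u$ have Frobenius norm at
most $C|u|$. By the rule for traces given above, $\Xi(z,b,u)-\Xi(z',b',u')$ is a
Lipschitz function of $W$ in Frobenius norm with constant $Cd$, where
\[
 d=\max_i|z_i-z_i'|+|b-b'|+|u-u'| .
\]
The centered increments of $\Xi$ are thus sub-Gaussian on the scale $Cd/\sqrt N$.
The index set has bounded diameter and covering numbers at most $(C/t)^{2N+1}$ at
radius $t$, and $\Xi$ vanishes for $u=0$. Dudley's inequality gives
$\sup|\Xi-\E\Xi|\le C$ with probability at least $1-2e^{-N}$. This proves
(\ref{goal}).
\end{proof}

\end{document}
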